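\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathsf{Poisson}}
\newcommand{\SN}{\mathsf{S}_N}
\allowdisplaybreaks

\title{Limits of Polynomial Capacity Bounds over Discrete and LTI-Poisson Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how far the symmetrized KL divergence bound on mutual information, introduced by Arjmandi et al.\ for molecular communication, can be improved while remaining a polynomial in the input distribution. We consider polynomial upper bounds that hold for all finite channels with finite likelihood ratios, depend on an input only through its probability and its output distribution, ignore unused inputs, and obey data processing at the output. Among such bounds that factorize over product channels, the symmetrized KL bound is shown to be the smallest at every input distribution, whatever the degree. Then, factorization is replaced by convexity in the channel, and the degree may grow as $e^{nR}$ over $n$ uses of a channel of capacity $C>0$. The best capacity bound per channel use is asymptotically $C$ if $R>C/2$. If $0<R<C/2$, it is strictly larger than $C$, and outside a countable set of $R$ it equals $2R+E(2R)$, where $E$ is the undetected error exponent at vanishing erasure probability. Subexponential degree gives no asymptotic gain over the symmetrized KL bound. Finally, for peak-limited LTI-Poisson channels with finite memory and positive background noise, no bound of fixed degree in our class improves on the symmetrized KL bound in the limit of long blocks.
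\end{abstract}

\section{Introduction}
The capacity of a diffusion based molecular channel is given by a multi-letter optimization that is expensive to evaluate. In their study of the LTI-Poisson model, Arjmandi, Aminian, Gohari, Nasiri Kenari and Mitra \cite{Arjmandi} therefore proposed to replace mutual information by the larger quantity
\begin{align}
A=D(P_{XY}\|P_XP_Y)+D(P_XP_Y\|P_{XY}).\label{eq:A0}
\end{align}
They observed that $A$ is quadratic in the input distribution, is convex in the channel, and factorizes over product channels. For the Poisson channel it gives a closed-form bound on capacity. Its drawback is that it is not tight even at low SNR, where it is about twice the capacity of the Gaussian channel.

The quantity \eqref{eq:A0} is also used outside molecular communication. Its second term is the lautum information of Palomar and Verd\'u \cite{Palomar}. In machine learning it is known as the contrastive log-ratio upper bound (CLUB) \cite{CLUB}, and it determines the generalization error of the Gibbs algorithm \cite{Gibbs}. Its maximization is studied in \cite{Chen}. Polynomial dependence on the input distribution has a statistical meaning as well. On a finite alphabet, the polynomials of degree at most $d$ are exactly the functions that have an unbiased estimator from $d$ independent samples \cite{Halmos}.

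Tighter general bounds are known, but each gives up some feature of $A$. The leave-one-out bound of Poole et al.\ \cite{Poole} is a polynomial of higher degree that does not factorize. The pairwise bounds of Haussler and Opper \cite{Haussler} and of Kolchinsky and Tracey \cite{Kolchinsky} are not polynomials. Tops{\o}e's bound \cite{Topsoe} needs a reference output distribution suited to the channel. It is natural to ask whether such a sacrifice is necessary, and how much a higher degree can gain.

We are not aware of earlier answers to these questions. The closest work is of two kinds. Mu, Pomatto, Strack and Tamuz \cite{Mu} characterize the additive divergences between two distributions that obey data processing, and Cruz, Calmon and Yu \cite{Cruz} characterize tensorizable $f$-divergences. These results concern pairs of distributions, which corresponds to degree two here. McAllester and Stratos \cite{McAllester} prove limitations on sample based \emph{lower} bounds on mutual information.

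We study upper bounds that hold for all finite channels with finite likelihood ratios, are polynomials in the input distribution, and share two basic properties of mutual information: invariance under re-description of the inputs, and data processing at the output (Definition \ref{def:poly}). Our contributions are the following.
\begin{itemize}
\item Every such bound that factorizes is at least $A$, for every channel and input distribution (Theorem \ref{thm1}). This holds for any degree. The factor of two at low SNR therefore cannot be removed within this class.
\item Next, we consider bounds that are convex in the channel but need not factorize. We express the best value that degree $e^{nR}$ attains over $n$ channel uses through the reliability of erasure decoding at rate $2R$, for all but countably many $R$ (Theorem \ref{thm2}). Beating $A$ by a fixed amount per channel use takes exponential degree, and the degree threshold for reaching the capacity $C$ is $e^{nC/2}$ (Corollary \ref{cor1}).
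\item Finally, for peak-limited LTI-Poisson channels with finite memory and positive background noise, the closed form of \cite{Arjmandi} is the best long-block limit of any such bound of fixed degree (Theorem \ref{thm3}). In this limit, these bounds cannot detect the loss caused by intersymbol interference.
\end{itemize}

The proofs borrow several ideas. The threshold decoder and the exponent \eqref{eq:forney} go back to Forney \cite{Forney}, whose decision feedback exponent at rate zero is the maximum of $A$. Lemma \ref{lem:entropy} uses priors with matching moments, as in the entropy estimation bounds of Wu and Yang \cite{WuYang}. It also uses a signed measure with an exponential tail, in the spirit of Bun, Kothari and Thaler \cite{BKT}, who proved square-root lower bounds for image size testing and additive approximation of entropy. We need a one-sided and multiplicative statement, and we prove it directly.

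Logarithms are natural, and $[N]=\{1,\dots,N\}$.

Section \ref{sec:model} defines the class of bounds. Section \ref{sec:fixed} treats bounds of fixed degree, and Section \ref{sec:growing} treats growing degree. Section \ref{sec:lti} turns to the LTI-Poisson channel. The proofs of the theorems are in the appendices.

\section{System Model}\label{sec:model}
Until Section \ref{sec:lti}, a \emph{channel} is a finite stochastic matrix $W(y|x)$ whose rows $W_x$ have a common support. These are the channels on which $A$ is finite for all inputs. Outputs outside the common support are omitted from sums. We write $I(p,W)$ for the mutual information under the input pmf $p$, and $W^n$ for $n$ independent uses of $W$. Expanding \eqref{eq:A0} gives
\begin{align}
A(p,W)=\sum_{x,x'}p(x)p(x')D(W_x\|W_{x'}).\label{eq:A}
\end{align}

\begin{definition}\label{def:poly}
A \emph{polynomial bound of degree $d\geq1$} assigns a real number $B(p,W)$ to every channel $W$ and input pmf $p$, in such a way that:
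\begin{itemize}
\item[(P1)] $B(p,W)\geq I(p,W)$.
\item[(P2)] For each $W$, $B(p,W)$ is a polynomial in $p$ of degree at most $d$.
\item[(P3)] $B(p,W)$ depends only on the distribution of the random row $W_X$, where $X\sim p$.
\item[(P4)] $B(p,WT)\leq B(p,W)$ for every stochastic matrix $T$ applied to the output.
\end{itemize}
The resulting bound on capacity is $B^*(W)=\max_pB(p,W)$.
\end{definition}

Property (P3) says that nothing changes if we rename inputs, delete unused inputs or merge inputs with equal rows. The coefficients of the polynomial may have either sign, and they need not be continuous in $W$.

\begin{definition}
A polynomial bound is \emph{convex} if it is convex in $W$ for each $p$. It \emph{factorizes} if, for all channels and input pmfs,
\begin{align*}
B(p_1\times p_2,W_1\times W_2)&\leq B(p_1,W_1)+B(p_2,W_2),\\
B^*(W_1\times W_2)&\leq B^*(W_1)+B^*(W_2).
\end{align*}
\end{definition}

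\begin{example}
By \eqref{eq:A}, $A$ is a convex polynomial bound of degree two, and it factorizes with equality \cite{Arjmandi}. The leave-one-out bound \cite{Poole},
\begin{align}
\E\, D\Big(W_{X_0}\Big\|\frac1m\sum_{j=1}^mW_{X_j}\Big),\qquad X_0,\dots,X_m\text{ i.i.d.}\sim p,\label{eq:loo}
\end{align}
is a convex polynomial bound of degree $m+1$.
\end{example}

We say that $V$ is \emph{derived} from $W$ if it is obtained by selecting a list of inputs $x_1,\dots,x_J$ and processing the output. By (P3) and (P4), for every pmf $q$ on $[J]$,
\begin{align}
B(q,V)\leq B\Big(\sum_jq_j\delta_{x_j},W\Big)\leq B^*(W).\label{eq:derived}
\end{align}

\section{Polynomial Bounds of Fixed Degree}\label{sec:fixed}
On a single channel use, a bound such as \eqref{eq:loo} can be much smaller than $A$. The following theorem shows that any such advantage disappears over many uses.

\begin{theorem}\label{thm1}
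Let $B$ be a polynomial bound of any fixed degree, and let $W$ be a channel. Then
\begin{align}
\liminf_{n\to\infty}\frac1nB^*(W^n)\geq A^*(W).\label{eq:t1a}
\end{align}
If $B^*(W^n)=O(n)$, then also, for every input pmf $p$,
\begin{align}
\liminf_{n\to\infty}\frac1nB(p^n,W^n)\geq A(p,W).\label{eq:t1b}
\end{align}
Consequently, every polynomial bound that factorizes satisfies $B(p,W)\geq A(p,W)$ for all $p$ and $W$.
\end{theorem}

The proof is in Appendix \ref{app:thm1}. Its idea is that a bound of degree $d$ examines only $d$ inputs at a time. A few random codewords of $W^n$ can simulate any few inputs of a symmetric channel whose capacity is close to $nA(p,W)$, and the bound has to be valid for that channel too.

\begin{remark}
None of (P2), (P3), (P4) and factorization can be omitted from the last assertion. Mutual information satisfies all the conditions except (P2). The linear bound $\sum_xp(x)D(W_x\|q)$ satisfies all except (P3) when $q$ is the average of the rows, and all except (P4) when $q$ is uniform on the output alphabet. Both versions equal the capacity of a binary symmetric channel. Lastly, \eqref{eq:loo} with $m=2$ is strictly below $A$ whenever $I(p,W)>0$.
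\end{remark}

\begin{remark}
The theorem concerns bounds that hold for all channels. It does not restrict a bound designed for one family, such as $\mathrm{SNR}/2$ for Gaussian channels.
\end{remark}

\section{Polynomial Bounds of Growing Degree}\label{sec:growing}
Fix a channel $W$ of capacity $C>0$. For $R>0$, define
\begin{align*}
U(R)=\limsup_{n\to\infty}\ \frac1n\inf_B B^*(W^n),
\end{align*}
where the infimum is over convex polynomial bounds of degree at most $e^{nR}$. The choice of $B$ may depend on $n$ and $W$. The function $U$ is nonincreasing, and $C\leq U(R)\leq A^*(W)$.

We describe $U$ by means of decoders that may declare an erasure. An \emph{undetected error} occurs when such a decoder outputs a wrong message. Probabilities are averaged over equally likely messages.

\begin{definition}
For $0<\rho<C$, let $E(\rho)$ be the supremum of the numbers $E$ with the following property. There are codes for $W$, with lengths $n$ tending to infinity and $\lceil e^{n\rho}\rceil$ messages, whose probability of correct decoding tends to one and whose undetected error probability is at most $e^{-nE}$. Put
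$$\Phi(\rho)=\rho+E(\rho).$$
\end{definition}

The function $\Phi$ is nonincreasing. To see this, keep a random subset of $J'$ of the $J$ messages, and treat the other decoder outputs as erasures. In expectation, this preserves the probability of correct decoding and multiplies the undetected error probability by $(J'-1)/(J-1)$. We write $\Phi(\rho+)$ and $\Phi(\rho-)$ for the one-sided limits.

\begin{theorem}\label{thm2}
Let $W$ be a channel of capacity $C>0$. For $0<R<C/2$,
\begin{align}
\Phi(2R+)\leq U(R)\leq\Phi(2R-).\label{eq:t2}
\end{align}
Thus $U(R)=2R+E(2R)$ for all but countably many $R$ in this range. For $R>C/2$, we have $U(R)=C$.
\end{theorem}

The upper bounds are attained by one explicit family of polynomial bounds that does not depend on $W$. We do not have a single-letter formula for $E$, but Forney's random coding bound is enough to settle both ends of the curve. For $0<\tau\leq1$ and $(X,Y)\sim p(x)W(y|x)$, let
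$$G_p(\tau)=-\E\log\sum_{x'}p(x')\left(\frac{W(Y|x')}{W(Y|X)}\right)^{\tau}.$$
Then, for $0<\rho<C$,
\begin{align}
\Phi(\rho)\geq\rho+\frac{G_p(\tau)-\rho}{\tau}.\label{eq:forney}
\end{align}

\begin{corollary}\label{cor1}
Let $W$ be a channel of capacity $C>0$.
\begin{enumerate}
\item If $B_n$ are convex polynomial bounds of degree $e^{o(n)}$, then $\liminf_n B_n^*(W^n)/n\geq A^*(W)$.
\item $U(R)>C$ for $0<R<C/2$, while $U(R)=C$ for $R>C/2$.
\end{enumerate}
\end{corollary}

Theorem \ref{thm2}, inequality \eqref{eq:forney} and the corollary are proved in Appendix \ref{app:thm2}. The factor two in the rate $2R$ comes from the following lemma on polynomials that dominate the entropy $H$. Its proof is in Appendix \ref{app:lemma}.

\begin{lemma}\label{lem:entropy}
For every $\delta\in(0,1)$ and $\eta\in(0,1/2)$ there is $J_0$ such that the following holds for all $N\geq J\geq J_0$. Let $f$ be a permutation invariant polynomial of degree at most $J^{1/2-\eta}$ on the pmfs on $[N]$, with $f(p)\geq H(p)$ for all $p$. Then $f(p)\geq(1-\delta)\log N$ for some $p$ with at most $J$ atoms.
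\end{lemma}

\begin{example}
Consider the binary symmetric channel with crossover probability $\epsilon\in(0,1/2)$. For $0<R<C/2$, let $z\in(\epsilon,1/2)$ solve $\log2-H(z,1-z)=2R$. Use \eqref{eq:forney} with uniform $p$ and with $(\epsilon/(1-\epsilon))^\tau=z/(1-z)$. This gives
$$U(R)\geq C+z\log\frac z\epsilon+(1-z)\log\frac{1-z}{1-\epsilon}.$$
The excess over capacity is thus at least the sphere packing exponent at rate $2R$. As $R\to0$, the right side tends to $A^*=(\frac12-\epsilon)\log\frac{1-\epsilon}{\epsilon}$, and $A^*/C\to2$ as $\epsilon\to1/2$.
\end{example}

\begin{remark}
Degree counts the samples needed for unbiased estimation. We make no claim about the variance or the cost of evaluating the bounds that attain Theorem \ref{thm2}.
\end{remark}

\section{Bounds for the LTI-Poisson Channel}\label{sec:lti}
In the LTI-Poisson channel \cite{Arjmandi}, the outputs are conditionally independent given the inputs, with
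$$Y_i\sim\Po(\lambda_0+S_i),\qquad S_i=\sum_{j=0}^kp_jX_{i-j}.$$
We assume $\lambda_0>0$ and normalize the hitting probabilities $p_j\geq0$ so that $\sum_jp_j=1$. The inputs satisfy a peak constraint $0\leq X_i\leq\mathsf A<\infty$ and an average constraint $\alpha>0$.

The finite-letter characterization in \cite{Arjmandi} uses the block channel $W^{(r)}$ from $X_{1:k+r}$ to $Y_{k+1:k+r}$. For a finitely supported input pmf $q$, define $B(q,W^{(r)})$ as the supremum of $B$ over finite quantizations of the output. Any extension of $B$ that obeys (P4) is at least this large. Let
$$\mathcal B_r=\frac1r\sup_qB(q,W^{(r)}),$$
where $q$ ranges over the finitely supported pmfs on $[0,\mathsf A]^{k+r}$ with $\sum_i\E X_i\leq(k+r)\alpha$. The closed form obtained in \cite[Example 2]{Arjmandi} for the memoryless channel is
$$A_{\Po}(\alpha)=\frac{\alpha'}{\mathsf A}(\mathsf A-\alpha')\log\Big(1+\frac{\mathsf A}{\lambda_0}\Big),\qquad\alpha'=\min(\alpha,\mathsf A/2).$$

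\begin{theorem}\label{thm3}
For every LTI-Poisson channel as above and every polynomial bound $B$ of fixed degree,
$$\liminf_{r\to\infty}\mathcal B_r\geq A_{\Po}(\alpha).$$
If $B$ factorizes, then $\mathcal B_r\geq A_{\Po}(\alpha)$ for every $r$. For $B=A$, we have $\mathcal B_r\to A_{\Po}(\alpha)$.
\end{theorem}

See Appendix \ref{app:thm3} for the proof. The optimal value does not depend on the hitting probabilities, although the capacity does.

\begin{example}
Let $p_j=1/(k+1)$ for $0\leq j\leq k$, so that $|S_{i+1}-S_i|\leq\mathsf A/(k+1)$. Let $Z$ record $S_i$ once in every $m$ slots, rounded down to a multiple of $\mathsf A/(k+1)$. Then $Z$ determines each $S_i$ to within $m\mathsf A/(k+1)$. The inequalities $I(X;Y)\leq H(Z)+I(X;Y|Z)$ and $D(\Po(a)\|\Po(b))\leq(a-b)^2/b$ show that the capacity is at most
$$\frac{\log(k+2)}m+\frac{m^2\mathsf A^2}{(k+1)^2\lambda_0}.$$
With $m=\lceil\sqrt k\rceil$, this tends to zero as $k\to\infty$. Hence, for fixed $\mathsf A,\alpha,\lambda_0$, the long-block limit of every polynomial bound of fixed degree exceeds the capacity by a factor that is unbounded in $k$.
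\end{example}

\section{Conclusions}
We showed that the symmetrized KL divergence bound is the least factorizing bound in the class of Definition \ref{def:poly}. For convex bounds in this class, improving on it per channel use takes a degree exponential in the blocklength. The improvement is governed by erasure decoding at twice the exponent of the degree, and the threshold for reaching capacity is $e^{nC/2}$. For the LTI-Poisson channels of Section \ref{sec:lti}, the memoryless closed form is the best long-block value at any fixed degree. A bound that captures the cost of diffusion memory in this limit must have growing degree or lie outside the class.

\begin{thebibliography}{99}
\bibitem{Arjmandi} H. Arjmandi, G. Aminian, A. Gohari, M. Nasiri Kenari, and U. Mitra, ``Capacity of diffusion based molecular communication networks over LTI-Poisson channels,'' arXiv:1410.3988, 2014. Journal version: \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.}, vol. 1, no. 2, pp. 188--201, 2015.
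\bibitem{Palomar} D. P. Palomar and S. Verd\'u, ``Lautum information,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 3, pp. 964--975, 2008.
\bibitem{CLUB} P. Cheng, W. Hao, S. Dai, J. Liu, Z. Gan, and L. Carin, ``CLUB: A contrastive log-ratio upper bound of mutual information,'' in \emph{Proc. ICML}, 2020.
\bibitem{Gibbs} G. Aminian, Y. Bu, L. Toni, M. Rodrigues, and G. Wornell, ``An exact characterization of the generalization error for the Gibbs algorithm,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{Chen} H. Chen, G. Aminian, and Y. Bu, ``An algorithm for computing the capacity of symmetrized KL information for discrete channels,'' arXiv:2407.13436, 2024.
\bibitem{Halmos} P. R. Halmos, ``The theory of unbiased estimation,'' \emph{Ann. Math. Statist.}, vol. 17, no. 1, pp. 34--43, 1946.
\bibitem{Poole} B. Poole, S. Ozair, A. van den Oord, A. Alemi, and G. Tucker, ``On variational bounds of mutual information,'' in \emph{Proc. ICML}, 2019.
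\bibitem{Haussler} D. Haussler and M. Opper, ``Mutual information, metric entropy and cumulative relative entropy risk,'' \emph{Ann. Statist.}, vol. 25, no. 6, pp. 2451--2492, 1997.
\bibitem{Kolchinsky} A. Kolchinsky and B. D. Tracey, ``Estimating mixture entropy with pairwise distances,'' \emph{Entropy}, vol. 19, no. 7, art. 361, 2017.
\bibitem{Topsoe} F. Tops{\o}e, ``An information theoretical identity and a problem involving capacity,'' \emph{Studia Sci. Math. Hungar.}, vol. 2, pp. 291--292, 1967.
\bibitem{Mu} X. Mu, L. Pomatto, P. Strack, and O. Tamuz, ``From Blackwell dominance in large samples to R\'enyi divergences and back again,'' \emph{Econometrica}, vol. 89, no. 1, pp. 475--506, 2021.
\bibitem{Cruz} R. Cruz, F. P. Calmon, and Q. Yu, ``A complete characterization of tensorizable $f$-divergences,'' arXiv:2608.28556, 2026.
\bibitem{McAllester} D. McAllester and K. Stratos, ``Formal limitations on the measurement of mutual information,'' in \emph{Proc. AISTATS}, 2020.
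\bibitem{Forney} G. D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 14, no. 2, pp. 206--220, 1968.
\bibitem{WuYang} Y. Wu and P. Yang, ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 6, pp. 3702--3720, 2016.
\bibitem{BKT} M. Bun, R. Kothari, and J. Thaler, ``The polynomial method strikes back: Tight quantum query bounds via dual polynomials,'' in \emph{Proc. ACM STOC}, 2018.
\bibitem{McDiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, pp. 148--188.
\end{thebibliography}

\appendices
\section{Proof of Theorem \ref{thm1}}\label{app:thm1}
\textbf{Kernels:} Let $f$ be a polynomial of degree at most $d$ on a probability simplex. Multiplying its terms by powers of $\sum_xt_x$ extends it to a unique homogeneous form
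$$F(t)=\sum_{x_1,\dots,x_d}K(x_1,\dots,x_d)\,t_{x_1}\cdots t_{x_d},$$
where the \emph{kernel} $K$ is symmetric in its arguments. Thus $f(p)=\E K(X_1,\dots,X_d)$ for i.i.d.\ $X_i\sim p$. The polarization identity
$$d!\,K(x_1,\dots,x_d)=\sum_{\mathcal I\subseteq[d]}(-1)^{d-|\mathcal I|}F\Big(\sum_{i\in\mathcal I}\delta_{x_i}\Big)$$
and the inequality $d^d/d!\leq e^d$ give
\begin{align}
|K|\leq(2e)^d\max\{|f(p)|:\ p\text{ has at most }d\text{ atoms}\}.\label{eq:kernel}
\end{align}
If $f$ is invariant under permutations of the alphabet, then $K$ depends only on which of its arguments coincide.

\textbf{A symmetric channel:} Let $\SN(a,\beta)$ be the channel with inputs $[N]$ that outputs its input with probability $a$, each other element of $[N]$ with probability $\beta$, and an erasure otherwise. By (P3) and (P4), $B(q,\SN)$ is a permutation invariant function of $q$. By (P1) and Fano's inequality,
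\begin{align}
B(q,\SN)\geq H(q)-\log2-(1-a)\log N.\label{eq:fano}
\end{align}

\textbf{Simulation by a short code:} Let $d$ be the degree of $B$. Fix $p$ with $A(p,W)>0$, since otherwise there is nothing to prove. Fix also $0<\theta<A(p,W)$, $\delta\in(0,1/4)$ and $J\geq d$. Put
$$M=e^{n\theta},\qquad N=\lfloor\delta M/2\rfloor,\qquad \SN=\SN(1-2\delta,\,2/M).$$
Draw a code $\mathcal C=(x_1,\dots,x_J)$ with independent codewords of law $p^n$. Decode $y$ as $j$ if $W^n(y|x_j)\geq MW^n(y|x_i)$ for all $i\neq j$, and declare an erasure if there is no such $j$. Let $V(j|i)$ be the resulting channel. The decoding rule implies
$$V(j|i)\leq V(j|j)/M\qquad(i\neq j).$$
When $x_j$ is sent, the log-likelihood ratio of $x_j$ against $x_i$ is a sum of $n$ i.i.d.\ terms, with mean $A(p,W)$ by \eqref{eq:A}. Call $\mathcal C$ \emph{good} if $V(j|j)\geq1-\delta$ for all $j$. By the law of large numbers and Markov's inequality, $\mathcal C$ is good with probability tending to one.

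We claim that, for large $n$, the restriction of $\SN$ to the inputs $[J]$ can be derived from any good code. First erase each output $j$ with a suitable probability, so that the $J\times J$ matrix of unerased transitions becomes
$$V_0=(1-\delta)(\mathrm{Id}+Q),\qquad 0\leq Q_{ij}\leq1/M.$$
Let $S_0$ be the corresponding $J\times J$ block of $\SN$, and let
$$T=V_0^{-1}S_0=\frac{S_0+Q'S_0}{1-\delta},\qquad Q'=\sum_{l\geq1}(-Q)^l.$$
If $M\geq2J$, the entries of $Q'$ are at most $2/M$ in absolute value. The same holds for $Q'S_0$, because the column sums of $S_0$ are at most one. For large $n$ all entries of $S_0$ are at least $2/M$, so $T\geq0$. The row sums of $T$ tend to $(1-2\delta)/(1-\delta)<1$.

Apply $T$ to the unerased outputs, and erase with the remaining probability. The unerased transitions are now $S_0$. The erasure probability is $2\delta-2(J-1)/M$ for every input, which is at least $2(N-J)/M$. We can therefore split off from the erasure the outputs $J+1,\dots,N$, each with probability $2/M$. This proves the claim.

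\textbf{Comparison of the bounds:} Let $u_{\mathcal C}$ be the empirical pmf of the codewords. Let $b(\mathcal C)$ be the maximum of $B(q,W^n)$ over pmfs $q$ supported on $\mathcal C$, and put $\omega=(2e)^dd^2/J$.

Suppose that $\mathcal C$ is good. By the claim, \eqref{eq:derived} and symmetry, $0\leq B(q,\SN)\leq b(\mathcal C)$ whenever $q$ has at most $J$ atoms. By \eqref{eq:kernel}, the kernel of $B(\cdot,\SN)$ is bounded by $(2e)^db(\mathcal C)$. Now $d$ uniform samples from $[J]$, or from $[N]$, are distinct except with probability at most $d^2/(2J)$. The values of $B(\cdot,\SN)$ at these two uniform pmfs are therefore both within $\omega b(\mathcal C)$ of the value of the kernel at distinct arguments. Using \eqref{eq:derived} for the first pmf and \eqref{eq:fano} for the second, we get
\begin{align}
B(u_{\mathcal C},W^n)+2\omega\, b(\mathcal C)\geq(1-2\delta)\log N-\log2.\label{eq:key}
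\end{align}
The left side is at most $(1+2\omega)B^*(W^n)$. Divide by $n$ and let $n\to\infty$. Then let $J\to\infty$, $\delta\to0$ and $\theta\to A(p,W)$. Maximizing over $p$ proves \eqref{eq:t1a}.

Next, the kernel of $B(\cdot,W^n)$ is bounded by $(2e)^dB^*(W^n)$. If $d$ codewords are selected with distinct indices, they are i.i.d.\ with law $p^n$. Hence
$$\E B(u_{\mathcal C},W^n)\leq B(p^n,W^n)+\omega B^*(W^n).$$
Average \eqref{eq:key} over the code, using $B\geq0$ when the code is not good. This gives
$$B(p^n,W^n)+3\omega B^*(W^n)\geq(1-2\delta)n\theta-o(n).$$
If $B^*(W^n)=O(n)$, the same limits prove \eqref{eq:t1b}. Finally, a bound that factorizes has $B^*(W^n)\leq nB^*(W)$ and $B(p^n,W^n)\leq nB(p,W)$, which gives the last assertion.

\section{Proof of Lemma \ref{lem:entropy}}\label{app:lemma}
If $N\leq J^{1+\delta}$, the uniform pmf on $J$ points suffices. Assume $N>J^{1+\delta}$, and put $d=\lfloor J^{1/2-\eta}\rfloor$. All limits below are for $J\to\infty$ and are uniform in $N$ and $f$. Let $b$ be the maximum of $f$ over pmfs with at most $J$ atoms.

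The kernel of $f$ is a function $K(\pi)$ of the partition $\pi$ of $[d]$ that records which arguments coincide. It therefore defines the form $F(w_1,\dots,w_j)$ for any number $j$ of positive variables, with $F=0$ when $j=0$. Write $\sigma=\sum_iw_i$. By $f\geq H\geq0$ and \eqref{eq:kernel},
\begin{align}
F\geq\sigma^dH(w/\sigma)\ \text{ if }1\leq j\leq N,\qquad
|F|\leq b\sigma^d\ \text{ if }j\leq J,\qquad
|F|\leq(2e)^db\sigma^d\ \text{ for all }j.\label{eq:F}
\end{align}
For a finite signed measure $\Pi$ on $(0,\infty)$ with finite absolute moments, let $m_i(\Pi)=\int t^i\,\Pi(dt)$ and
$$\langle F\rangle_\Pi=e^{-m_0(\Pi)}\sum_{j\geq0}\frac1{j!}\int F\,d\Pi^{\otimes j}.$$
For positive $\Pi$, this is the mean of $F$ at the points of a Poisson process of intensity $\Pi$. A partition with $l$ blocks arises from $j!/(j-l)!$ index tuples in $[j]^d$. Summing over $j$ gives
\begin{align}
\langle F\rangle_\Pi=\sum_\pi K(\pi)\prod_{\mathcal I\in\pi}m_{|\mathcal I|}(\Pi).\label{eq:moments}
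\end{align}
Thus $\langle F\rangle_\Pi$ depends only on $m_1,\dots,m_d$. We construct two measures that agree in these moments. One typically gives entropy close to $\log N$, and the other is close to an intensity that typically gives fewer than $J$ points.

\textbf{Matching the first moments:} Let $L=\lceil1/\eta\rceil$, and set
$$t_0=8/N,\qquad t_1=8/J,\qquad t_l=lQ/J\quad(2\leq l\leq L),$$
where $Q>8$ is a constant. The Lagrange coefficients
$$c_l=\prod_{i\in[L]\setminus\{l\}}\frac{t_0-t_i}{t_l-t_i}$$
satisfy $\sum_{l=1}^Lc_lt_l^i=t_0^i$ for $0\leq i<L$. Note that $Jt_0\to0$. With $t_0$ replaced by zero, $c_1\to1$ and the other $c_l$ tend to zero as $Q\to\infty$. We can therefore fix $Q$ so that, for large $J$,
$$Z:=\sum_lc_l^+=1+\sum_lc_l^-\leq1+\delta,$$
where $c_l^\pm$ are the positive and negative parts of $c_l$. Define
$$\Pi_0=\frac1Z\Big(\frac{\delta_{t_0}}{t_0}+\sum_lc_l^-\frac{\delta_{t_l}}{t_l}\Big),\qquad
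\Pi_1=\frac1Z\sum_lc_l^+\frac{\delta_{t_l}}{t_l}.$$
These positive measures have the same moments $m_1,\dots,m_L$. Both have $m_1=1$ and $m_i\leq t_L^{i-1}$ for $i\geq1$. Their total masses are at most $N/4$ and $J/8$, respectively. Also, $d^2t_L=O(J^{-2\eta})\to0$.

\textbf{Matching the remaining moments:} The Laguerre polynomials $\mathcal L_l(z)=\sum_i\binom li(-z)^i/i!$ are orthonormal for the weight $e^{-z}$ on $(0,\infty)$. For $0\leq l\leq d$, put
$$a_l=\sum_{i=1}^l\binom li\frac{(-8d)^i}{i!}\big(m_i(\Pi_0)-m_i(\Pi_1)\big).$$
Let $\nu$ be the signed measure with density
$$8d\,e^{-8dt}\sum_{l=0}^da_l\mathcal L_l(8dt),\qquad t>0.$$
The integral of $\mathcal L_l(8dt)$ against $\nu$ is $a_l$. These polynomials span all polynomials of degree at most $d$, so $m_0(\nu)=0$ and $m_i(\Pi_1+\nu)=m_i(\Pi_0)$ for $1\leq i\leq d$. By \eqref{eq:moments},
\begin{align}
\langle F\rangle_{\Pi_0}=\langle F\rangle_{\Pi_1+\nu}.\label{eq:match}
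\end{align}
Only the terms with $i>L$ contribute to $a_l$. Since $2\eta(L+1)\geq2$,
$$|a_l|\leq t_L^{-1}\sum_{i>L}(8d^2t_L)^i=O(1/J).$$
The Cauchy--Schwarz inequality now gives
$$\varepsilon:=\int e^{2dt}\,|\nu|(\mathrm{d}t)\leq\Big(2\sum_{l=0}^da_l^2\Big)^{1/2}\to0.$$

\textbf{Estimating the two sides:} Consider a Poisson process of intensity $\Pi_0$ or $\Pi_1+|\nu|$. Using $e^z\leq1+z+z^2$ for $0\leq z\leq1$, we have in both cases
\begin{align}
\E\sigma^{2d}\leq\E e^{2d(\sigma-1)}\leq\exp(4d^2t_L+\varepsilon)=1+o(1).\label{eq:sigma}
\end{align}
By the Chernoff bound, the first process has more than $N$ points with probability at most $(e/4)^N$. The second has more than $J$ points with probability at most $(e/4)^J$. By \eqref{eq:F}, \eqref{eq:sigma} and the Cauchy--Schwarz inequality, each of these events contributes at most
$$(1+o(1))(2e)^d(e/4)^{J/2}\,b=o(1)\,b$$
to the mean of $|F|$. For the right side of \eqref{eq:match}, this gives
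$$\langle F\rangle_{\Pi_1+\nu}\leq e^{\varepsilon}\langle|F|\rangle_{\Pi_1+|\nu|}\leq(1+o(1))\,b.$$

Under $\Pi_0$, the sum $\sigma$ has mean one and variance at most $t_L=o(d^{-2})$. Hence $\sigma^d\to1$ in probability. The points located at $t_0$ have a sum $\sigma_0$ with mean $1/Z$ and variance at most $t_0$. Moreover, $H(w/\sigma)\geq(\sigma_0/\sigma)\log(\sigma/t_0)$. The first inequality in \eqref{eq:F} therefore gives
$$\langle F\rangle_{\Pi_0}\geq(1/Z-o(1))\log N-o(1)\,b.$$
Since $1/Z\geq1/(1+\delta)>1-\delta$, equation \eqref{eq:match} implies $b\geq(1-\delta)\log N$ for large $J$.

\section{Proofs of Theorem \ref{thm2} and Corollary \ref{cor1}}\label{app:thm2}
\textbf{Random coding:} For a pmf $P$ on the inputs of $W^n$, define
\begin{align}
v_s(x,y)=\sum_{x'}P(x')\min\Big\{e^s\frac{W^n(y|x')}{W^n(y|x)},\,1\Big\}.\label{eq:v}
\end{align}
Let $s,\kappa>0$, and draw $J$ codewords independently from $P$. Decode $y$ as $j$ if $v_s(x_j,y)\leq\kappa$ and $W^n(y|x_j)\geq e^sW^n(y|x_i)$ for all $i\neq j$. At most one $j$ qualifies; if none does, declare an erasure. With $(X,Y)\sim P(x)W^n(y|x)$, the averages over the code satisfy
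\begin{align}
\Pr(\text{not correct})\leq\Pr(v_s(X,Y)>\kappa)+J\kappa,\qquad
\Pr(\text{undetected error})\leq J\kappa e^{-s}.\label{eq:rc}
\end{align}
The first inequality is a union bound. For the second, change measure to the decoded word. The probability of decoding $j$ when $i$ is sent is at most the mean, with $j$ sent, of the ratio $W^n(Y|x_i)/W^n(Y|x_j)$ on the event that this ratio is at most $e^{-s}$ and $v_s(x_j,Y)\leq\kappa$. Averaging over $x_i$ bounds it by $\kappa e^{-s}$. By Markov's inequality, some code meets both bounds in \eqref{eq:rc} within a factor of three.

Now take $P=p^n$, and suppose that $G_p(\tau)>\rho$. For small $\gamma>0$, let
$$\kappa=e^{-n(\rho+\gamma)},\qquad s=n(G_p(\tau)-\rho-2\gamma)/\tau.$$
The inequality $\min(z,1)\leq z^\tau$ and the law of large numbers give $\Pr(v_s(X,Y)>\kappa)\to0$. Letting $\gamma\to0$ in \eqref{eq:rc} proves \eqref{eq:forney}, with codes at every large length $n$. Since $G_p(1)=I(p,W)$, it follows that $\Phi(\rho)\geq C$. This also covers the case $G_p(\tau)\leq\rho$.

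\textbf{Lower bound:} Fix $\rho\in(2R,C)$, $\theta\in(\rho,\Phi(\rho))$ and $\gamma\in(0,1/2)$. Put $J=\lceil e^{n\rho}\rceil$ and $N=\lfloor e^{n\theta}\rfloor$. Along some sequence of lengths, there are codes with $J$ messages, correct decoding probability $a_n\to1$, and undetected error probability $(J-1)\beta_n$, where $N\beta_n\to0$.

Let $B$ be any convex polynomial bound of degree at most $e^{nR}$, and let $V$ be the channel from message to decoder output. Relabel the messages at both ends by the same permutation. Every channel obtained in this way is derived from $W^n$. Their average $\bar V$ has diagonal entries $a_n$, and all its entries between distinct messages equal $\beta_n$. By convexity and \eqref{eq:derived},
$$B^*(\bar V)\leq B^*(W^n).$$
Keep the output of $\bar V$ with probability $1-\gamma$. Otherwise, output each of $J+1,\dots,N$ with conditional probability $(1-\gamma)\beta_n/\gamma$, and an erasure with the remaining probability. This is possible for large $n$, because $N\beta_n\to0$. The result is the restriction to the inputs $[J]$ of
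$$\SN=\SN(a,(1-\gamma)\beta_n),\qquad a=(1-\gamma)a_n.$$
By symmetry, $B(q,\SN)\leq B^*(W^n)$ for every $q$ with at most $J$ atoms.

By \eqref{eq:fano}, the permutation invariant polynomial
$$f(q)=B(q,\SN)+\log2+(1-a)\log N$$
dominates $H(q)$. Its degree is at most $J^{R/\rho}$, and $R/\rho<1/2$. Lemma \ref{lem:entropy}, with $\delta=\gamma$, gives
\begin{align}
B^*(W^n)\geq(a-\gamma)\log N-\log2\label{eq:lower}
\end{align}
for all large $n$ in the sequence, uniformly in $B$. Thus $U(R)\geq(1-2\gamma)\theta$. Letting $\gamma\to0$, $\theta\to\Phi(\rho)$ and $\rho\downarrow2R$ proves the lower bound in \eqref{eq:t2}.

\textbf{A family of polynomial bounds:} For an integer $m\geq1$, define the Jackson-type polynomial $g$, of degree $4(m-1)$, by
$$g(\sin^2\phi)=\Big(\frac{\sin m\phi}{\sin\phi}\Big)^8.$$
We have $0\leq g(t)\leq\min(m^8,t^{-4})$ on $[0,1]$, and $g(t)\geq(2m/\pi)^8$ on $[0,m^{-2}]$. For $i=0,1,2$, the moment $\mu_i=\int_0^1t^ig(t)\,dt$ therefore lies between two positive absolute multiples of $m^{6-2i}$. Let
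$$h(v)=\frac1{\mu_1}\int_v^1(t-v)g(t)\,dt.$$
This polynomial has degree $4m-2$. It is convex and nonincreasing on $[0,1]$, with $h(0)=1$, $h(1)=0$ and $h'(0)=-\mu_0/\mu_1$. Since $(t-v)_+\leq t^2/(4v)$, there is an absolute constant $c$ such that
\begin{align}
(1-cm^2v)_+\leq h(v)\leq\min\Big\{1,\frac c{m^2v}\Big\},\qquad0<v\leq1.\label{eq:h}
\end{align}
For any channel $V$ and input pmf $P$, define $v_s$ as in \eqref{eq:v} with $V$ in place of $W^n$, and set
\begin{align}
B_m(P,V)=1+\log(cm^2)+\sum_{x,y}P(x)V(y|x)\int_0^\infty h(v_s(x,y))\,ds.\label{eq:Bm}
\end{align}

We check that $B_m$ is a convex polynomial bound of degree $4m-1$. The integrand vanishes once $s$ exceeds the largest log-likelihood ratio of $V$, because then $v_s=1$. Properties (P2) and (P3) follow directly from \eqref{eq:Bm}.

For (P1), let $u=\sum_{x'}P(x')V(y|x')/V(y|x)$, so that $I(P,V)=\E[-\log u]$. Since $v_s\leq e^su$, inequality \eqref{eq:h} gives
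$$\int_0^\infty h(v_s)\,ds\geq\int_0^\infty(1-cm^2ue^s)_+\,ds\geq-\log(cm^2u)-1.$$

For convexity and (P4), note that $z\mapsto h\big(\sum_{x'}P(x')\min(e^sz_{x'},1)\big)$ is convex, being a convex nonincreasing function of a concave function. By taking its perspective, we see that
$$z\mapsto z_x\,h\Big(\sum_{x'}P(x')\min(e^sz_{x'}/z_x,1)\Big)$$
is convex and positively homogeneous. The sum in \eqref{eq:Bm} thus has the form $\sum_y\Psi(V(y|\cdot))$, where $\Psi$ is convex and positively homogeneous and $\Psi(0)=0$. This gives convexity. Such a $\Psi$ is also subadditive, so
$$\sum_{y'}\Psi\Big(\sum_yT(y'|y)V(y|\cdot)\Big)\leq\sum_y\Psi(V(y|\cdot))$$
for every stochastic $T$, which is (P4).

\textbf{Upper bound:} Take $m=\lfloor e^{nR}/4\rfloor$, and let $\Delta>0$ be the largest log-likelihood ratio of $W$. Suppose that $U(R)>\theta>2R$. Then there are $\gamma>0$ and, for infinitely many $n$, pmfs $P$ with
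$$B_m(P,W^n)\geq n(\theta+4\gamma).$$
We use these pmfs to construct codes. For large $n$, let
$$\zeta(x,y)=\inf\{s\geq0:\ v_s(x,y)\geq n/m^2\}\in[0,n\Delta].$$
By \eqref{eq:h}, $h(v_s)\leq c/n$ for $s\geq\zeta$. The integral in \eqref{eq:Bm} is therefore at most $\zeta+c\Delta$, and for large $n$,
$$\E\zeta(X,Y)\geq n(\theta-2R+3\gamma).$$
Since $\zeta\leq n\Delta$, the set
$$\mathcal G=\{x:\ \E[\zeta(x,Y)\mid X=x]\geq n(\theta-2R+2\gamma)\}$$
has $P(\mathcal G)\geq\gamma/\Delta$.

Changing one letter of $y$ changes every log-likelihood ratio in \eqref{eq:v} by at most $2\Delta$. It therefore changes $\zeta$ by at most $2\Delta$. Given $X=x$, the letters of $Y$ are independent. Put $s=n(\theta-2R+\gamma)>0$. The bounded differences inequality \cite{McDiarmid} gives, for every $x\in\mathcal G$,
$$\Pr(\zeta(x,Y)\leq s\mid X=x)\leq e^{-n\gamma^2/(2\Delta^2)}.$$
Outside this event, $v_s(x,Y)<n/m^2$.

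Now replace $P$ by $P(\cdot\mid\mathcal G)$. This multiplies $v_s$ by at most $\Delta/\gamma$. Apply \eqref{eq:rc} with $\kappa=n\Delta/(\gamma m^2)$ and $J=\lceil e^{n\rho}\rceil$, for any $0<\rho<2R$. Since $\kappa=e^{-2nR+o(n)}$, we obtain codes of rate $\rho$ whose probability of correct decoding tends to one. Their undetected error probability is at most $e^{-n(\theta-\rho)}$ for large $n$.

If $2R<C$, this shows that $\Phi(\rho)\geq\theta$ for all $\rho<2R$. Hence
$$U(R)\leq\max\{2R,\Phi(2R-)\}=\Phi(2R-),$$
where we used $\Phi\geq C$. If $2R>C$, a rate $\rho\in(C,2R)$ contradicts the converse to the coding theorem. Hence $U(R)\leq2R$ for every $R>C/2$. Since $U$ is nonincreasing and at least $C$, it equals $C$ in this range. This proves Theorem \ref{thm2}.

\textbf{Proof of the corollary:} The codes that give \eqref{eq:forney} exist at all large lengths. Degree $e^{o(n)}$ allows us to use \eqref{eq:lower} with arbitrarily small $\rho$. Thus
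$$\liminf_{n\to\infty}\frac1nB_n^*(W^n)\geq\frac{G_p(\tau)}{\tau}$$
for all $p$ and $\tau$. As $\tau\to0$, the right side tends to $A(p,W)$, which proves the first part.

For the second part, let $p$ achieve capacity. Then $G_p(1)=C$ and
$$G_p'(1)=\E\log W(Y|X)-\E\sum_{x'}\Pr(X=x'\mid Y)\log W(Y|x')=0.$$
At $\tau=1$, the right side of \eqref{eq:forney} therefore has value $C$ and derivative $-(C-\rho)<0$. Taking $\tau$ slightly below one gives $\Phi(\rho)>C$ for all $0<\rho<C$. The result follows from Theorem \ref{thm2}.

\section{Proof of Theorem \ref{thm3}}\label{app:thm3}
\textbf{Lower bounds:} Let $V_{\ell,T}$ be the binary input channel obtained by holding the input at $0$ or at $\mathsf A$ for $k+\ell$ slots, and keeping $\min(Y_i,T)$ in the last $\ell$ of them. Before truncation, these outputs are i.i.d.\ with law $\Po(\lambda_0)$ or $\Po(\lambda_0+\mathsf A)$. Let $q_z$ be the input pmf that gives probability $z$ to $\mathsf A$. KL divergence converges as the truncation is removed, so \eqref{eq:A} gives
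\begin{align}
\lim_{T\to\infty}A(q_z,V_{\ell,T})=\ell\,z(1-z)\,\mathsf A\log(1+\mathsf A/\lambda_0).\label{eq:onoff}
\end{align}
If $B$ factorizes, apply Theorem \ref{thm1} with $\ell=r$ and $z=\alpha'/\mathsf A$. This input meets the average constraint, so \eqref{eq:onoff} gives $\mathcal B_r\geq A_{\Po}(\alpha)$.

For a general $B$ of fixed degree, fix $\ell$, $T$ and $0<z<\alpha'/\mathsf A$. Let $n=\lfloor(k+r)/(k+\ell)\rfloor$. The channel $V_{\ell,T}^n$ is derived from $W^{(r)}$, with the unused slots set to zero. Draw the code of Appendix \ref{app:thm1} from $q_z^n$. With probability tending to one, it is good and all of its $J$ codewords meet the average constraint. Every pmf on such a code is admissible, so the left side of \eqref{eq:key} is at most $(1+2\omega)r\mathcal B_r$. The limits taken after \eqref{eq:key} give
$$\liminf_{r\to\infty}\mathcal B_r\geq\frac{A(q_z,V_{\ell,T})}{k+\ell}.$$
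Let $T\to\infty$, then $\ell\to\infty$ and $z\to\alpha'/\mathsf A$. By \eqref{eq:onoff}, the right side tends to $A_{\Po}(\alpha)$.

\textbf{Upper bound for $B=A$:} The log-likelihood of $W^{(r)}$ is a sum over its outputs, and $0\leq S_i\leq\mathsf A$. By the memoryless computation in \cite[Example 2]{Arjmandi},
$$A(q,W^{(r)})=\sum_{i=k+1}^{k+r}\mathsf{Cov}\big(S_i,\log(\lambda_0+S_i)\big)\leq\sum_{i=k+1}^{k+r}A_{\Po}(\E S_i).$$
The function $A_{\Po}$ is concave and nondecreasing, and $\sum_i\E S_i\leq(k+r)\alpha$. Hence
$$\mathcal B_r\leq A_{\Po}\big((1+k/r)\alpha\big),$$
which tends to $A_{\Po}(\alpha)$ as $r\to\infty$.

\end{document}
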